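# Distributed interpolation with flexible Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether divide-and-conquer least squares with flexible Gaussian kernels needs its regularization term. Each machine interpolates its own noisy, randomly placed data exactly, and the interpolants are averaged. When the width of the Gaussian slightly exceeds the spacing of the local data, the average attains the minimax rate up to a factor $N^{o(1)}$, for every Sobolev smoothness index, outside a thin boundary layer. This holds in mean square in dimension $d\ge3$. For $d=2$ it holds in probability but not in mean square, and for $d=1$ the average is inconsistent. On convex domains the layer cannot be omitted, but a simple extrapolation fills it. The main step is a proof that the Lagrange functions of Gaussian interpolation at $n$ random points are localized and have size $n^{o(1)}$, apart from an explicit factor due to close neighbors.

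*Keywords:* Flexible Gaussian kernels; Distributed learning; Ridgeless regression; Lagrange functions; Sobolev space

## 1. Introduction

Divide-and-conquer kernel methods split a sample at random, solve a regularized least squares problem on each part, and average the solutions. They retain the minimax rate as long as the number of parts is not too large [13,15,26]. Gaussian kernels bring a second parameter, the variance, and letting it shrink with the sample size makes nearly optimal rates possible for targets of finite smoothness [7]. Hu and Zhou [10] combined these two ideas.

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space (RKHS) of
$$K_\sigma(x,u)=\exp\{-|x-u|^2/\sigma^2\}$$
on $\mathbb R^d$. A sample $D$ of $N=mn$ independent draws from a distribution $\rho$ on $\mathcal X\times\mathbb R$ is split at random into subsets $D_1,\dots,D_m$ of size $n$. The algorithm of [10] averages the functions
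$$\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1n\sum_{(x,y)\in D_l}(f(x)-y)^2+\lambda\|f\|_{\mathcal H_\sigma}^2\Big\}.\tag{1}$$
For a regression function of Sobolev smoothness $\alpha>d$, its mean squared error is $O(N^{-\frac{2\alpha}{2\alpha+d}+\xi})$ for any $\xi>0$, provided that $\sigma=N^{-\frac1{2\alpha+d}}$, $\lambda=N^{-1}$ and $m\le N^{\frac{\alpha-d}{2\alpha+d}-\xi}$.

In this tuning the smoothness enters only through $\sigma$. Moreover, solving (1) adds just $n\lambda=1/m$ to the unit diagonal of the local kernel matrix. This suggests a question: *can the variance and the averaging do all the work, with $\lambda=0$?* The algorithm would then be
$$\bar f_D=\frac1m\sum_{l=1}^m f_{D_l},\qquad f_{D_l}=\arg\min\big\{\|f\|_{\mathcal H_\sigma}: f(x)=y\ \text{ for all }(x,y)\in D_l\big\}.\tag{2}$$

There is reason for doubt. To approximate a target of finite smoothness well, the Gaussian should be much wider than the spacing $n^{-1/d}$ of the inputs. The kernel matrix is then extremely ill-conditioned, and random inputs contain holes and tight clusters. Averaging divides the variance by $m$, so optimal rates require that interpolation amplify the noise by no more than $n^{o(1)}$.

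We show that for $d\ge3$ the amplification is indeed this small away from the boundary. Consequently (2) attains the rate of [10] there, with the same $\sigma$ and for every $\alpha>0$. We also determine what happens in dimensions one and two, and at the boundary of a convex domain.

Section 2 states the results and compares them with earlier work. Section 3 reduces the analysis to the power function and estimates it. Upper bounds are proved in Section 4 and lower bounds in Section 5. The appendices contain the cited tools and the proofs of the deterministic lemmas.

## 2. Main results

Throughout, $\mathcal X$ has nonempty interior and the marginal $\rho_{\mathcal X}$ has a density $p$ that is positive and Hölder continuous on $\mathcal X$. We assume that $\mathbb E[y^2|x]$ is bounded and write $\varsigma^2=\sup_x\operatorname{Var}(y|x)$. The regression function $f_\rho(x)=\mathbb E[y|x]$, which is then bounded, is assumed to be the restriction of a function in $H^\alpha(\mathbb R^d)$ for some $\alpha>0$.

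The variance is measured in units of the local spacing by $L=\sigma^2n^{2/d}$. We work in the range
$$(\log n)^{1.01}\le L\le(\log n)^{1.05}.\tag{3}$$
Let $B(x,r)$ denote a closed ball, and put
$$\eta_n=n^{-1/d}(\log n)^4,\qquad \mathcal X_n=\{x:B(x,\eta_n)\subset\mathcal X\}.$$
We write $\|\cdot\|_\rho$ and $\|\cdot\|_{\rho,n}$ for the $L^2(\rho_{\mathcal X})$ norms over $\mathcal X$ and $\mathcal X_n$. Positive constants $c,C$, and thresholds for "large $n$", depend only on $\mathcal X$, $\rho$, $\alpha$ and the fixed parameters of a statement. They never depend on $m$.

### 2.1. Optimal rates without regularization

**Theorem 1.** *Assume (3), and let $n$ be large.*

(i) *If $d\ge3$, then for every $m\ge1$,*
$$\mathbb E\|\bar f_D-f_\rho\|_{\rho,n}^2\le \exp\{(\log n)^{0.98}\}\Big(n^{-\frac{2\alpha}d}+\frac{\varsigma^2}m\Big).$$

(ii) *If $d=2$, $0<\xi<1$ and $m\le n^A$ for a fixed $A$, then with probability at least $1-n^{-\xi/2}$,*
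$$\|\bar f_D-f_\rho\|_{\rho,n}^2\le n^{\xi}\Big(n^{-\frac{2\alpha}d}+\frac{\varsigma^2}m\Big).$$

Condition (3) does not involve $\alpha$, so the number of machines is the only parameter left to tune.

On a convex domain the boundary layer can be filled by extrapolation. Choose the origin so that $B(0,\kappa)\subset\mathcal X$ for some $\kappa>0$, fix an integer $r>\alpha$, and set
$$\mathcal Ef(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj f\big((1-j\eta_n/\kappa)x\big).$$

**Corollary 1.** *Let $d\ge3$, $\sigma=N^{-\frac1{2\alpha+d}}$ and $m\asymp N^{\frac{2\alpha}{2\alpha+d}}(\log N)^{-0.52d}$. For every $\xi>0$ and large $N$,*
$$\mathbb E\|\bar f_D-f_\rho\|_{\rho,n}^2\le N^{-\frac{2\alpha}{2\alpha+d}+\xi}.$$
*If $\mathcal X$ is convex, the same bound holds for $\mathbb E\|\mathcal E\bar f_D-f_\rho\|_\rho^2$.*

The exponent $\frac{2\alpha}{2\alpha+d}$ is minimax optimal [24]. Compared with [10, Theorem 1], the corollary has no penalty, allows all $\alpha>0$, and uses polynomially more machines. In return it requires a Hölder density, $d\ge3$, and a correction at the boundary. Subsection 2.3 shows that the last two requirements are needed.

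**Remark 1.** A single kernel interpolant of noisy data is typically inconsistent in fixed dimension [1,20]. For Gaussians of any width on a sphere, Medvedev, Vardi and Srebro [17] derive inconsistency under a universality ansatz.

The idea that averaging can repair an interpolating rule is not new; bagged nearest neighbors are one example [3]. The closest algorithmic precedent is the distributed kernel interpolation of Lin, Sun and Wang [14]. They use a Sobolev kernel of order $\gamma$ on a sphere and require quasi-uniform subsets. For targets in its RKHS they obtain the rate $N^{-\frac{2\gamma}{6\gamma+d+2}}$. Here the split is random, the target need not lie in the RKHS, and the exponent is optimal.

### 2.2. Bounds for the Lagrange functions

Let $X=\{x_1,\dots,x_n\}$ be the inputs of one machine. The Lagrange function $\ell_i$ is the element of least norm in $\mathcal H_\sigma$ with $\ell_i(x_j)=\delta_{ij}$. The interpolant of a function $g$ is $I_Xg=\sum_ig(x_i)\ell_i$. Crowding near $x_i$ is measured by
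$$\theta_i=\prod_{j\ne i}\min\{1,\,n^{1/d}|x_i-x_j|\}.$$

**Theorem 2.** *Let $d\ge2$, assume (3), and put $T=L^{1.01}$. For large $n$, with probability at least $1-e^{-T/2}$, the following bounds hold for all $i$, all $x\in\mathcal X_n$ and all $g\in\mathcal H_\sigma$:*
$$|\ell_i(x)|\le\begin{cases}\theta_i^{-1}\exp\{L^{0.92}\},&|x-x_i|<L^3n^{-1/d},\\ e^{-T},&\text{otherwise},\end{cases}\tag{4}$$
$$|g(x)-I_Xg(x)|\le\exp\{-L^{0.995}\}\|g\|_{\mathcal H_\sigma}.\tag{5}$$

By (3), $\exp\{L^{0.92}\}=n^{o(1)}$, while the factor in (5) is smaller than every power of $1/n$.

**Remark 2.** Stability and Sobolev rates for Gaussian interpolation are known on lattices [9] and for Riesz-basis sequences on the line [8]. For general scattered points, the standard estimates [25, Chapters 11 and 12] use the fill distance and the separation radius. At random points they bound $\ell_i$ only by the exponential of a power of $n$. We know of no earlier estimate like (4) for random points. Already the case $m=1$, $\varsigma=0$ of Theorem 1 appears to be new. It says that Gaussian interpolation at random points converges at the nearly optimal order outside its RKHS.

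**Remark 3.** The decimal exponents are chosen for convenience. The results are asymptotic and concern exact arithmetic. We make no claim about the numerical solution of the local systems.

### 2.3. Low dimensions and the boundary

**Theorem 3.** *Let $y=f_\rho(x)+\varepsilon$, where $\varepsilon$ is a uniform random sign independent of $x$. Let $U\subset\mathcal X$ be a fixed ball.*

(i) *If $d\le2$, then $\mathbb E\|\bar f_D-f_\rho\|^2_{L^2(U)}=\infty$ for all $m\ge1$, $n\ge2$ and $\sigma>0$.*

(ii) *If $d=1$, then $\mathbb P\{\|\bar f_D-f_\rho\|^2_{L^2(U)}\ge cn\}\ge c$ for all $m\ge1$, $n\ge2$ and $\sigma\ge1/n$.*

(iii) *If $d\ge2$, $\mathcal X$ is convex and (3) holds, then for large $n$,*
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\ge m^{-1}\exp\{(\log n)^{1.005}\}.$$

Part (iii) is a Runge phenomenon, of the kind studied for deterministic nodes on an interval by Platte and Driscoll [18].

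## 3. Estimates for the power function

Let $\mathbb E^*$ denote expectation given all inputs. Write $X_l$ and $\ell_{l,i}$ for the inputs and Lagrange functions of the $l$-th machine. Convexity and the independence of the noise give
$$\mathbb E^*\|\bar f_D-f_\rho\|^2_{\rho,n}\le\frac1m\sum_l\|I_{X_l}f_\rho-f_\rho\|^2_{\rho,n}+\frac{\varsigma^2}{m^2}\sum_{l,i}\|\ell_{l,i}\|^2_{\rho,n}.\tag{6}$$
It therefore suffices to study one machine. In this section and Appendix B we assume $d\ge2$, (3), and that $n$ is large. Note that $\log n\le L^{0.991}$.

We dilate space by $n^{1/d}$, which does not change RKHS norms. The domain becomes $\Omega=n^{1/d}\mathcal X$, and we put $\Omega_r=\{z:B(z,r)\subset\Omega\}$. The kernel becomes $K(x,u)=K_x(u)=e^{-|x-u|^2/L}$, with RKHS norm $\|\cdot\|$. The inputs have density $q/n$ on $\Omega$, where $q(x)=p(n^{-1/d}x)$.

Since $q\le C$,
$$\mathbb P\{\#(X\cap B(z,r))>Cr^d\}\le e^{-2r^d},\qquad \mathbb E[\theta_i^{-s}\,|\,x_i]\le C_s\quad(0<s<d).\tag{7}$$
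The first inequality is Chernoff's bound. The second holds because the expectation is at most $(1+Cn^{-1}\int_{|x|\le1}|x|^{-s}dx)^n$.

For a finitely supported real measure $\mu=\sum_y\mu_y\delta_y$, put $\|\mu\|_1=\sum_y|\mu_y|$ and
$$\|\mu\|_*^2=\Big\|\sum_y\mu_yK_y\Big\|^2=\int|\hat\mu|^2\,d\gamma_L,\qquad d\gamma_L=\Big(\frac L{4\pi}\Big)^{d/2}e^{-L|\omega|^2/4}d\omega .$$
The *power function* of a finite set $Y$ is
$$P_Y(x)=\max\{|f(x)|:\|f\|\le1,\ f|_Y=0\}=\min_{(a_y)}\Big\|\delta_x-\sum_{y\in Y}a_y\delta_y\Big\|_*.$$
It decreases as $Y$ grows, and $|g(x)-I_Xg(x)|\le P_X(x)\|g\|$. We denote the minimizing measure by $\mu_{Y,x}$. The definition gives the standard relations (see [22])
$$\|\ell_i\|=\frac1{P_{X\setminus x_i}(x_i)},\qquad|\ell_i(x)|\le\frac{P_{X\setminus x_i}(x)}{P_{X\setminus x_i}(x_i)}.\tag{8}$$
Both terms of this quotient are extremely small. We do not evaluate them. We show instead that, apart from the factor $\theta_i$, their logarithms concentrate around the same number.

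### 3.1. Some deterministic estimates

The five lemmas below are proved in Appendix B. For $t\ge T=L^{1.01}$ define
$$[\mu]_t=\|\mu\|_*+e^{-20t}\|\mu\|_1.$$
A polynomial $w=\sum_\beta w_\beta(x-z)^\beta$ is *normalized at $z$* if $\sum_\beta|w_\beta|=1$. By counting dimensions, any $h\ge1$ points are zeros of a normalized polynomial of degree at most $Ch^{1/d}$.

**Lemma 1.** *Let $t\ge T$ and $1\le R\le t^2$. Let $\mu$ be supported in $B(z,R)$, let $y\in B(z,R)$, and let $w$ be normalized at $z$ with degree at most $k$. For every unit vector $u$,*
$$[(u\cdot(x-y))\mu]_t\le t^3[\mu]_t,\qquad[w\mu]_t\le t^{3k}[\mu]_t .$$
*If $k\le t^4$, then also $\|wK_y\|\le t^{3k}$.*

**Lemma 2.** *Let $t\ge T$ and $R\ge\sqrt{Lt}\log t$. For each $z$ there is a function $\chi$, vanishing outside $B(z,R)$ and at least $1/2$ on $B(z,1)$, such that for every $\mu$,*
$$[\chi\mu]_t\le3\exp\{CLt^2/R^2\}[\mu]_t.$$

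Call a finite set $Y$ *tame* if $\|\mu\|_1\le e^{4T}\|\mu\|_*$ for all $\mu$ supported on $Y$. Subsets and translates of tame sets are tame. The measure $\delta_x-\mu_{Y,x}$ represents an orthogonal projection of $K_x$, so its $*$-norm is at most 1. Hence for tame $Y$,
$$[\mu_{Y,x}]_T\le P_Y(x)+e^{-15T}.\tag{9}$$

Put $R_0=L^{1.11}$. For finite $Y\subset B(0,R_0)$ define
$$F(Y)=\log\max\Big\{\max_{B(0,1)}P_Y,\ e^{-10T}\Big\}.$$
The next lemma says that changing $h$ points costs about $h^{1/d}$, rather than $h$. This is the source of concentration when $d\ge2$.

**Lemma 3.** *If $Y,Y'\subset B(0,R_0)$, $Y'$ is tame and $\#(Y'\setminus Y)\le h$ with $h\ge1$, then*
$$F(Y)\le F(Y')+Ch^{1/d}\log T.$$

**Lemma 4.** *Let $S=L/(\log L)^3$. If every point of $B(x,S)$ is within distance $\log L$ of $Y$, then $P_Y(x)\le\exp\{-cL/(\log L)^5\}$.*

**Lemma 5.** *If $X$ is tame, then $|\ell_i(x)|\le e^{-T}$ whenever $|x-x_i|\ge L^3$.*

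We use Lemma 4 in the following form. If $V\subset\Omega_{2S}$ has diameter at most $L$, then
$$\mathbb P\Big\{P_{X\cap B(x,2S)}(x)\le e^{-cL/(\log L)^5}\ \text{ for all }x\in V\Big\}\ge\frac34.\tag{10}$$
Indeed, the $S$-neighborhood of $V$ is covered by $CL^d$ balls of radius $\frac12\log L$ lying in $\Omega$. Each of them misses $X$ with probability at most $e^{-c(\log L)^2}$.

### 3.2. Bounding the power function at the sample points

Our first proposition turns a lower bound at most locations into a lower bound at every sample point, with a much smaller failure probability. Its first step is a distance-to-span argument of the kind used for random matrices [21].

Given $z,R,\tau,v$, call a finite set $Y$ *free* if
$$\big|\{x\in B(z,R):P_Y(x)<\tau\}\big|\le e^{-v},$$
where $|\cdot|$ denotes volume. Subsets of free sets are free.

**Proposition 1.** *Fix $z$, $t\ge T$, $\sqrt{Lt}\log t\le R\le t^2$, $\log t\le v\le t$ and $0<\tau\le1$. Outside an event of probability at most $2e^{-2t}$, the following holds. If $X\cap B(z,R)$ is free, then for all $\mu$ supported on $X$ and all $x_i\in B(z,1)$,*
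$$\tau\,\theta_i\,|\mu_{x_i}|\le\exp\Big\{C\Big(\frac{t\log t}v+\frac{Lt^2}{R^2}\Big)\Big\}[\mu]_t.\tag{11}$$

**Proof.** Let $Y_0=X\cap B(z,R)$. As long as some $y\in Y_{l-1}$ satisfies $P_{Y_{l-1}\setminus y}(y)<\tau$, delete one such point to obtain $Y_l$. Put $j=\lceil4t/v\rceil$.

Suppose that $Y_0$ is free and at least $j$ deletions occur. Then there are distinct indices $i_1,\dots,i_j$ satisfying the following condition for each $l\le j$: the set
$$Y_l=\{x_k:k\ne i_1,\dots,i_l\}\cap B(z,R)$$
is free, $x_{i_l}\in B(z,R)$, and $P_{Y_l}(x_{i_l})<\tau$.

Fix the indices. The $l$-th condition does not involve $x_{i_1},\dots,x_{i_{l-1}}$, so we can integrate over $x_{i_1},x_{i_2},\dots$ in this order. Each integration contributes at most $Ce^{-v}/n$. Summing over the indices bounds the probability by $(Ce^{-v})^j\le e^{-2t}$.

Exclude this event. By (7), we may also exclude the event $\#Y_0>CR^d$. If $Y_0$ is free, the procedure now stops at a set $Y'$ with $\#(Y_0\setminus Y')<j$, and
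$$\tau|\nu_y|\le\|\nu\|_*\quad\text{for all $\nu$ supported on $Y'$ and all }y\in Y'.\tag{12}$$

Fix $x_i\in B(z,1)$, which may or may not have been deleted. Let $Z=Y_0\setminus(Y'\cup\{x_i\})$ and $u_y=(x_i-y)/|x_i-y|$. With $\chi$ from Lemma 2, set
$$\nu=\Big(\prod_{y\in Z}u_y\cdot(x-y)\Big)\chi\mu .$$
This measure is supported on $Y'\cup\{x_i\}$. By Lemma 1 and the choice of $u_y$,
$$[\nu]_t\le t^{3j}[\chi\mu]_t,\qquad|\nu_{x_i}|\ge\tfrac12|\mu_{x_i}|\prod_{y\in Z}|x_i-y|.\tag{13}$$

For $y\in Y'\setminus x_i$, the measure $(u_y\cdot(x-x_i))\nu$ is supported on $Y'$. Thus (12) and Lemma 1 give $\tau|x_i-y||\nu_y|\le t^3[\nu]_t$. Testing $\nu$ against $K_{x_i}$, we obtain
$$|\nu_{x_i}|\le\|\nu\|_*+\sum_{y\ne x_i}|\nu_y|\le\frac{t^3\,\#Y_0}{\tau}[\nu]_t\prod_{y\in Y'\setminus x_i}\frac1{\min\{1,|x_i-y|\}}.$$
The sets $Z$ and $Y'\setminus x_i$ are disjoint, so comparison with (13) yields
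$$\tau\theta_i|\mu_{x_i}|\le CR^dt^{3j+3}[\chi\mu]_t.$$
Since $j\le5t/v$, Lemma 2 gives (11). □

A first application is a rough bound that holds at every confidence level.

**Proposition 2.** *Let $W=\max_i\theta_i\|\ell_i\|$. Then $\mathbb P\{W>e^{t/\log t}\}\le e^{-t}$ for every $t\ge T$. Moreover, $X$ is tame with probability at least $1-e^{-T}$.*

**Proof.** Take $R=\sqrt{Lt}\log t\le t^{0.996}$, $v=(\log t)^3$ and $\tau=\exp\{-t^{0.997}\}$.

Suppose that $Y=X\cap B(z,R)$ has at most $CR^d$ points. Choose a normalized polynomial $w$ vanishing on $Y$, of degree at most $k=\lceil CR\rceil$. Using $wK_x$ as a test function, Lemma 1 gives $P_Y(x)\ge t^{-3k}|w(x)|$ on $B(z,R)$. By Lemma 6, $|w|\ge(ce^{-v}R^{-d})^k$ outside a subset of volume $e^{-v}$. Hence $Y$ is free.

Cover $\Omega$ by $Cn$ unit balls and apply Proposition 1 to each. Using also (7) with $s=1$, we find that outside an event of probability $Cne^{-2t}\le e^{-t}$,
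$$\theta_i\ge e^{-2t},\qquad\theta_i|\mu_{x_i}|\le e^{Ct/(\log t)^2}[\mu]_t\tag{14}$$
for all $i$ and all $\mu$ supported on $X$.

Summing over $i$ gives $\|\mu\|_1\le e^{3t}(\|\mu\|_*+e^{-20t}\|\mu\|_1)$. Therefore $\|\mu\|_1\le2e^{3t}\|\mu\|_*$ and $[\mu]_t\le2\|\mu\|_*$. The first of these gives tameness when $t=T$. The second, with (14) and (8), gives $W\le e^{t/\log t}$. □

### 3.3. Concentration of the power function

Put $\Delta=L^{0.81}$ and $Y_z=(X-z)\cap B(0,R_0)$.

**Proposition 3.** *Let $z\in\Omega_{3L^3}$ and let $a$ be a median of $F(Y_z)$. Then $-5T\le a\le-2L^{0.995}$, and*
$$\mathbb P\{|F(Y_{z'})-a|>\Delta\}\le3e^{-T}\qquad\text{for all }z'\in B(z,2L^3).\tag{15}$$

**Proof.** Let $\mathcal A,\mathcal A'$ be measurable families of finite sets such that $\mathbb P\{Y_z\in\mathcal A\}$ and $\mathbb P\{Y_{z'}\in\mathcal A'\}$ are both at least $e^{-T}$. We claim that some $Y\in\mathcal A$ and $Y'\in\mathcal A'$ differ in at most $h=C\sqrt{TR_0^d}$ points.

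By Hölder continuity, $|q/q(z)-1|\le n^{-c}$ on $B(z,3L^3)$. Thus $\#Y_{z'}$ is binomial with mean $k_0+o(1)$, where $k_0=q(z)|B(0,R_0)|$. By Bernstein's inequality, it lies within $h_0=C\sqrt{TR_0^d}$ of $k_0$ except with probability $e^{-T}/2$. Hence for some $k$ with $|k-k_0|\le h_0$,
$$\mathbb P\{Y_{z'}\in\mathcal A'\mid\#Y_{z'}=k\}\ge e^{-T}/2.$$

Given their number, these $k$ points are independent, and their joint density is at most twice the uniform one. Let $k_1=\lfloor k_0+h_0\rfloor\le CR_0^d$. The sequences in $B(0,R_0)^{k_1}$ whose first $k$ entries form a member of $\mathcal A'$ then have uniform probability at least $e^{-T}/4$. The same holds for $\mathcal A$, with its own value of $k$. By Lemma 8, two such sequences differ in at most $C\sqrt{k_1T}$ entries. The two values of $k$ differ by at most $2h_0$, so the claim follows.

Since $d\ge2$,
$$h^{1/d}\le CR_0^{1/2}T^{1/4}=CL^{0.8075}.$$
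By Lemma 3, tame sets that differ in at most $h$ points have values of $F$ within $\Delta$ of each other.

Now let $\mathcal A$ consist of the tame sets with $F\le a$, and $\mathcal A'$ of the tame sets with $F>a+\Delta$. By Proposition 2, $\mathbb P\{Y_z\in\mathcal A\}\ge\frac12-e^{-T}$. The claim therefore forces $\mathbb P\{Y_{z'}\in\mathcal A'\}<e^{-T}$. The lower tail is symmetric. Adding the probability that $X$ is not tame proves (15).

With probability at least $c$, the set $Y_z$ is tame and contains a point $y\in B(0,1)$. Then $P_{Y_z\setminus y}(y)\ge e^{-4T}$, so $F(Y_z)\ge-4T-C\log T$ by Lemma 3. On the other hand, (10) gives $F(Y_z)\le-cL/(\log L)^5$ with probability at least $3/4$. Each of these two events meets the event $|F(Y_z)-a|\le\Delta$, which gives the bounds on $a$. □

## 4. Proofs of the upper bounds

**Proof of Theorem 2.** We keep the dilated coordinates. Fix $z\in\Omega_{3L^3}$, with $a$ as in Proposition 3. Cover $B(z,2L^3)$ by $CL^{3d}$ unit balls whose centers $z'$ lie in it. Outside an event of probability $CL^{3d}e^{-T}$, the set $X$ is tame and $|F(Y_{z'})-a|\le\Delta$ for all these centers. We work on this event.

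*Step 1: the numerator in (8).* Monotonicity and Lemma 3 with $h=1$ give
$$P_X(x)\le P_{X\setminus x_i}(x)\le e^{a+2\Delta}\qquad\text{for all $i$ and all }x\in B(z,2L^3).\tag{16}$$

*Step 2: a lower bound at most locations.* For $x\in B(z',1)$, apply Lemma 2 to $\mu_{X,x}$ with $t=T$ and $R=R_0$. Here $LT^2/R_0^2=L^{0.8}$, so (9) gives
$$\tfrac12P_{X\cap B(z',R_0)}(x)\le\|\chi\mu_{X,x}\|_*\le3e^{CL^{0.8}}\big(P_X(x)+e^{-15T}\big).$$
Since $F(Y_{z'})\ge a-\Delta\ge-6T$, there is a point $x_0\in B(z',1)$ with $P_X(x_0)\ge e^{a-2\Delta}$. Choose $f$ with $\|f\|\le1$, $f|_X=0$ and $|f(x_0)|\ge e^{a-2\Delta}$.

For a unit vector $u$, consider the entire function $\phi(\zeta)=f(x_0+\zeta u)$. By (16), $\log|\phi|\le a+2\Delta$ on $[-L,L]$. By (21) in Appendix B, $\log|\phi|\le2L$ for $|\zeta|\le L$. Apply the two-constants theorem in the upper and lower half-discs of radius $L$. Seen from a point with $|\zeta|\le11$, the semicircle has harmonic measure at most $C/L$. Hence
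$$\log|\phi(\zeta)|\le a+2\Delta+CT/L\le a+3\Delta,\qquad|\zeta|\le11 .$$

Put $v=L^{0.1}$. Apply Lemma 7 with $H=5\Delta$ and $\eta=e^{-2v}$ on each ray, and integrate in polar coordinates about $x_0$. For an absolute constant $C_1$, we obtain
$$P_X\ge|f|\ge\tau:=\exp\{a-C_1L^{0.91}\}$$
on $B(z',1)$, outside a set of volume $Ce^{-2v}$. These exceptional sets have total volume at most $CL^{3d}e^{-2v}\le e^{-v}$. Thus $X$, and hence $X\cap B(z,R_0)$, is free for the deterministic parameters $z,R_0,\tau,v$.

*Step 3: the denominator in (8).* Apply Proposition 1 with $t=T$. By tameness, $[\mu]_T\le2\|\mu\|_*$ for $\mu$ supported on $X$. So, outside a further event of probability $2e^{-2T}$,
$$P_{X\setminus x_i}(x_i)\ge\theta_i\exp\{a-CL^{0.91}\log L\}\qquad\text{for all }x_i\in B(z,1).$$
The number $a$ now cancels in (8). By (16), $|\ell_i|\le\theta_i^{-1}\exp\{L^{0.92}\}$ on $B(z,2L^3)$.

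Finally, cover $\Omega_{3L^3}$ by $Cn$ unit balls centered in it. The total failure probability is at most $CnL^{3d}e^{-T}\le e^{-T/2}$. The dilate of $\mathcal X_n$ lies in $\Omega_{4L^3}$, so every $x_i$ within distance $L^3$ of it is covered. This proves the first case of (4), and Lemma 5 proves the second. Bound (5) follows from (16) and $a\le-2L^{0.995}$. □

**Proof of Theorem 1.** We return to the original coordinates. Let $G$ be the event that (4) and (5) hold and that every ball of radius $L^3n^{-1/d}$ centered in $\mathcal X$ contains at most $CL^{3d}$ inputs. By Theorem 2, (7) and a covering argument, $\mathbb P(G^c)\le2e^{-T/2}$.

For a bounded function $b$ on $\mathcal X$, put $\Lambda b=\sum_i|b(x_i)||\ell_i|$. On $G$, (4) and the Cauchy–Schwarz inequality give
$$\|\Lambda b\|^2_{\rho,n}\le CL^{6d}e^{2L^{0.92}}\,\frac1n\sum_i\frac{b(x_i)^2}{\theta_i^2}+2n^2e^{-2T}\|b\|_\infty^2.\tag{17}$$

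(i) Let $d\ge3$. On $G^c$ we use $|\ell_i(x)|\le\|\ell_i\|_{\mathcal H_\sigma}\le W/\theta_i$. Proposition 2 implies $\mathbb EW^{20}\le2e^{20T/\log T}$. By Hölder's inequality and (7) with $s=5/2$,
$$\mathbb E\big[\mathbf 1_{G^c}W^2\theta_i^{-2}\big]\le\mathbb P(G^c)^{1/10}(\mathbb EW^{20})^{1/10}(\mathbb E\theta_i^{-5/2})^{4/5}\le e^{-T/25}.$$
Combining this with (17) and with (7) for $s=2$, we obtain
$$\mathbb E\|\Lambda b\|^2_{\rho,n}\le e^{L^{0.93}}\|b\|_\rho^2+e^{-T/30}\|b\|^2_\infty.\tag{18}$$
Since $\sum_i\ell_i^2\le(\Lambda1)^2$, the last term of (6) has expectation at most $2\varsigma^2e^{L^{0.93}}/m$.

For the other term, let $g$ be the part of the $H^\alpha$ extension of $f_\rho$ with frequencies $|\omega|\le1/\sigma$, and let $b=f_\rho-g$. By Plancherel's theorem and $\|g\|_\infty\le\|g\|_{\mathcal H_\sigma}$,
$$\|g\|^2_{\mathcal H_\sigma}\le C\sigma^{-d}\le Cn,\qquad\|b\|^2_\rho\le C\sigma^{2\alpha},\qquad\|b\|^2_\infty\le Cn .$$
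Write $I_Xf_\rho-f_\rho=(I_Xg-g)+I_Xb-b$. For the first summand use (5) on $G$, and $P_X\le1$ on $G^c$. For the second use (18). This gives
$$\mathbb E\|I_Xf_\rho-f_\rho\|^2_{\rho,n}\le Ce^{L^{0.93}}L^\alpha n^{-2\alpha/d}+Cne^{-L^{0.995}}.$$
The last term is smaller than every power of $1/n$, and $L^{0.93}\le(\log n)^{0.977}$. Now (6) proves (i).

(ii) Let $d=2$. Add to $G$ the requirement $\min_i\theta_i\ge n^{-A-2}$. By (7) with $s=1$, the resulting event holds on all machines except with probability $C/n$. By (7) with $s$ close to 2,
$$\mathbb E\big[\theta_i^{-2}\mathbf 1\{\theta_i\ge n^{-A-2}\}\,\big|\,x_i\big]\le Cn^{\xi/8}.$$
Repeat the argument for (i) on this event, which depends only on the inputs, using (17) in place of (18). The expectation of the squared error restricted to it is at most $n^{\xi/4}(n^{-2\alpha/d}+\varsigma^2/m)$. Markov's inequality proves (ii). □

**Proof of Corollary 1.** Here $L\asymp(\log n)^{1.04}$, so (3) holds and Theorem 1 gives the first assertion.

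Let $\mathcal X$ be convex and put $h=\eta_n/\kappa$. Then $(1-jh)\mathcal X\subset\mathcal X_n$ for $1\le j\le r$, so $\|\mathcal Ef\|_\rho\le C\|f\|_{\rho,n}$.

Up to sign, $\mathcal Ef(x)-f(x)$ is the $r$-th difference of $s\mapsto f((1-s)x)$ with step $h$. Hence $\|\mathcal Ef-f\|_\rho$ is bounded both by $C\|f\|_{L^2(\mathbb R^d)}$ and by $Ch^r\|f\|_{H^r(\mathbb R^d)}$. Splitting the extension of $f_\rho$ at frequency $1/h$ gives $\|\mathcal Ef_\rho-f_\rho\|_\rho\le Ch^\alpha$. Therefore
$$\|\mathcal E\bar f_D-f_\rho\|_\rho\le C\|\bar f_D-f_\rho\|_{\rho,n}+C\eta_n^\alpha,$$
and the second assertion follows from the first, applied with $\xi/2$. □

## 5. Proofs of the lower bounds

Under the noise model of Theorem 3, the noise part of the error gives, in any of the $L^2$ norms considered,
$$\mathbb E\|\bar f_D-f_\rho\|_{L^2}^2\ge\frac1m\,\mathbb E\sum_i\|\ell_i\|_{L^2}^2.\tag{19}$$

**Proof of Theorem 3(i).** Fix distinct $x_2,\dots,x_n$ with $x_2$ interior to $\mathcal X$. Let $\Pi$ be the orthogonal projection in $\mathcal H_\sigma$ onto the functions vanishing at these points. Then
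$$\ell_1=\Pi K_\sigma(x_1,\cdot)\big/\|\Pi K_\sigma(x_1,\cdot)\|_{\mathcal H_\sigma}^2.$$
For $x_1=x_2+ru$ with $|u|=1$, we have $\Pi K_\sigma(x_1,\cdot)=rg_u+O(r^2)$. Here $g_u$ represents the functional $f\mapsto\partial_uf(x_2)$ on the range of $\Pi$.

The space $\mathcal H_\sigma$ contains all polynomial multiples of $K_\sigma(0,\cdot)$, so $g_u\ne0$. As $g_u$ is analytic, it is also nonzero in $L^2(U)$. Thus $r^2\|\ell_1\|^2_{L^2(U)}$ has a positive limit as $r\to0$. Since $\int_0^1r^{d-3}dr=\infty$ for $d\le2$, integrating over $x_1$ in polar coordinates shows that the right side of (19) is infinite. □

**Proof of Theorem 3(ii).** Write $K_\sigma(x,u)=e^{-x^2/\sigma^2}e^{2xu/\sigma^2}e^{-u^2/\sigma^2}$. Cramer's rule and Lemma 9 give
$$\ell_i(x)=e^{-(x^2-x_i^2)/\sigma^2}\,\frac{\Psi(x)}{\Psi(x_i)}\prod_{k\ne i}\frac{x-x_k}{x_i-x_k},$$
where $\Psi$ is the Laplace transform of a positive measure. Since $\Psi$ is log-convex,
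$$|\ell_i(x_i+r)\,\ell_i(x_i-r)|\ge e^{-2r^2/\sigma^2}\prod_{k\ne i}\Big|1-\frac{r^2}{(x_i-x_k)^2}\Big|.\tag{20}$$

Let $\delta=c_0/(mn^2)$. For $i<j$, let $E_{ij}$ be the event that $x_i$ lies in the middle third of $U$, that $|x_i-x_j|\le\delta$, and that
$$\sum_{k\ne i,j}(x_i-x_k)^{-2}\le C_0n^2.$$
Given $x_i$ and $x_j$, the last condition has probability at least $1/2$ if $C_0$ is large. Indeed, with probability $3/4$ no other point lies within $c/n$ of $x_i$, and the more distant points contribute at most $Cn^2$ in expectation.

Hence $\mathbb P(E_{ij})\ge c\delta$. Two different such events occur together with probability at most $C\delta^2$. For small $c_0$, Bonferroni's inequality shows that some $E_{ij}$ occurs with probability at least $c/m$. So with probability at least $c$, such an event occurs on some machine.

Fix $c_1\le\min\{1,|U|/3\}$ with $C_0c_1^2\le1/2$, and take $c_0\le c_1/4$. On $E_{ij}$, the right side of (20) is at least $c/(n\delta)^2$ for $c_1/(2n)\le r\le c_1/n$. Therefore
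$$\|\ell_i\|^2_{L^2(U)}\ge cn^{-3}\delta^{-2}\ge cm^2n .$$
Reversing the sign of the noise at $x_i$ changes $\bar f_D$ by $\pm2\ell_i/m$. For at least one of the two signs, the squared error is thus at least $cn$. □

**Proof of Theorem 3(iii).** We follow the strategy of [6,19]: construct a function that is reproduced accurately but is far larger at the boundary than on the nodes.

Work in dilated coordinates, with a boundary point at the origin and $\Omega\subset\{x^{(1)}\ge0\}$. By convexity, there are a unit vector $u$ and a constant $c_2>0$ such that $B(su,c_2s)\subset\Omega$ for $0\le s\le L$. In particular, $V=\Omega\cap B(0,1)$ has volume at least $c$.

Let $s_0=3S/c_2$. By (10), with probability at least $3/4$,
$$P_X(x+su)\le e^{-cL/(\log L)^5}\qquad\text{for all }x\in V,\ s\in[s_0,2s_0].$$
Let $\|f\|\le1$ and $f|_X=0$. By (21), $\log|f(x+\zeta u)|\le CL/(\log L)^6$ for $|\zeta|\le3s_0$. The two-constants theorem in this disc, slit along $[s_0,2s_0]$, gives
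$$P_X\le e^{-cL/(\log L)^5}\quad\text{on }V.$$

Put $\epsilon=(\log L)^{-9d}$, $k=\lfloor L/(\log L)^7\rfloor$ and $\psi(x)=x^{(1)}/L+|x|^2/L^2$. The set $\Omega\cap\{\psi<\epsilon^2\}$ has volume at most $C\epsilon^{d+1}L^d$. By Markov's inequality, with probability at least $3/4$ the inputs in it are zeros of a normalized polynomial $w$ of degree at most $k'=\lceil C\epsilon L/(\log L)^9\rceil$. Note that $k'\log L=o(\epsilon k)$.

Assume that both events occur. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define
$$g=w\,K_0\,\mathsf T_k(1+\epsilon^2-\psi).$$
This function has three properties.

- **It is small on $X$.** We have $|g|\le L^{k'}$ on $X$. Indeed, $g$ vanishes at the inputs with $\psi<\epsilon^2$. At the other inputs with $|x|\le L$, the Chebyshev factor has modulus at most 1. For $|x|>L$, the polynomial factors are at most $L^{k'}e^{(4k+k')|x|^2/L^2}$ in modulus, and $4k+k'\le L$.
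- **It is large on half of $V$.** On $V$ the Chebyshev factor is at least $\mathsf T_k(1+\epsilon^2/2)\ge\frac12e^{\epsilon k/2}$. By Lemma 6, $|w|\ge c^{k'}$ on half of $V$.
- **It is reproduced accurately on $V$.** Lemma 1 gives $\|g\|\le L^{Ck}\le e^{CL/(\log L)^6}$, so $|g-I_Xg|\le1$ on $V$.

Hence $\sum_i|\ell_i|\ge L^{-k'}(|g|-1)\ge e^{\epsilon k/4}$ on half of $V$. So with probability at least $1/2$,
$$\sum_i\|\ell_i\|_\rho^2\ge cn^{-2}e^{\epsilon k/2}\ge2\exp\{L^{0.999}\}.$$
The assertion follows from (19) and (3). □

## Appendix A. Useful lemmas

The first lemma combines the Remez inequality of Brudnyi and Ganzburg [4] with the standard coefficient bound $\sum_\beta|w_\beta|\le C^k\max_{B(z,1)}|w|$.

**Lemma 6.** *Let $w$ be normalized at $z$ with degree at most $k$, where $k\ge1$. If $R\ge1$ and $E\subset B(z,R)$ has positive volume, then $\sup_E|w|\ge(c|E|R^{-d})^k$, with $c$ depending only on $d$.*

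The second is the minimum modulus theorem [12, Lecture 11].

**Lemma 7.** *Let $\phi$ be analytic on $|\zeta|\le11$, with $|\phi|\le e^H|\phi(0)|$ there. For $0<\eta<1/2$, we have $|\phi|\ge\eta^{CH}|\phi(0)|$ on $[0,2]$ outside a set of length $\eta$. The constant $C$ is absolute.*

The third is the two-set form of the bounded differences inequality [16].

**Lemma 8.** *If two measurable subsets $E,E'$ of a product of $k$ probability spaces are at Hamming distance at least $h$, then $\mathbb P(E)\mathbb P(E')\le e^{-h^2/k}$.*

The last is the Harish-Chandra–Itzykson–Zuber formula [11].

**Lemma 9.** *There is a constant $c_n>0$ such that, for $a,b\in\mathbb R^n$,*
$$\det[e^{a_jb_k}]=c_n\prod_{j<k}(a_k-a_j)(b_k-b_j)\int\exp\Big\{\sum_{j,k}a_jb_k|Q_{jk}|^2\Big\}\,dQ,$$
*where $dQ$ is Haar measure on the unitary group of order $n$.*

## Appendix B. Proofs of the deterministic estimates

The functions
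$$e_\beta(x)=\sqrt{(2/L)^{|\beta|}/\beta!}\;x^\beta e^{-|x|^2/L},\qquad\beta\in\mathbb N_0^d,$$
form an orthonormal basis of the RKHS [23]. Summing $|e_\beta|^2$ at a complex point shows that each $f$ in the space is entire, with
$$|f(x+\mathrm iy)|\le e^{2|y|^2/L}\|f\|.\tag{21}$$

**Proof of Lemma 1.** By translation and rotation invariance, take $z=0$ and $u\cdot x=x^{(1)}$. Let $J=\lceil t^4\rceil$. For $\|f\|\le1$, write $f=f_1+f_2$, where $f_1$ collects the terms with $|\beta|\le J$. Since
$$x^{(1)}e_\beta=\sqrt{L(\beta_1+1)/2}\;e_{\beta+(1,0,\dots,0)},\tag{22}$$
we have $\|x^{(1)}f_1\|\le t^{5/2}$.

For $|x|\le R$, put $s=2|x|^2/L\le2t^4/L$. Then
$$|f_2(x)|^2\le e^{-s}\sum_{j>J}\frac{s^j}{j!}\le e^{-J+2s}\le e^{-40t}.\tag{23}$$
By duality,
$$\|x^{(1)}\mu\|_*\le t^{5/2}\|\mu\|_*+Re^{-20t}\|\mu\|_1,$$
and hence $[x^{(1)}\mu]_t\le t^{5/2}[\mu]_t$. As $|u\cdot y|\le t^2$, the first inequality follows. Iterating it on monomials gives the second.

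For the last inequality, center the basis at $y$ and apply (22) repeatedly to $K_y$. Each coordinate of $x-z$ multiplies the norm by at most $R+\sqrt{Lk}\le t^3$. □

**Proof of Lemma 2.** Take $z=0$ and $M=R^2/(20t)\ge L$. Put $g(x)=e^{-|x|^2/M}$ and $\chi=g\mathbf 1_{B(0,R)}$. Since $\widehat{g\mu}=\hat\mu*\gamma_M$, Jensen's inequality gives
$$\|g\mu\|_*^2\le\int|\hat\mu|^2d\gamma_{L'},\qquad\frac1{L'}=\frac1L+\frac1M .$$
Here $L/2\le L'\le L$ and $L-L'\le L^2/M$.

On the set $|\omega|^2\le400t/L$, we have $d\gamma_{L'}/d\gamma_L\le\exp\{2000Lt^2/R^2\}$. Its complement has $\gamma_{L'}$-measure at most $e^{-40t}$, and $|\hat\mu|\le\|\mu\|_1$. Thus
$$\|g\mu\|_*\le e^{1000Lt^2/R^2}\|\mu\|_*+e^{-20t}\|\mu\|_1.$$
It remains to note that $|g-\chi|\le e^{-20t}$ and $\|\chi\mu\|_1\le\|\mu\|_1$. □

**Proof of Lemma 3.** We may assume that $P^*=\max_{B(0,1)}P_Y>e^{-10T}$. Choose a polynomial $w$, normalized at $0$, that vanishes on $Y'\setminus Y$ and has degree at most $k=\lceil Ch^{1/d}\rceil$.

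For $x\in B(0,1)$, the measure $w\mu_{Y',x}$ equals $w(x)\delta_x$ minus a measure on $Y$. Lemma 1 and (9) therefore give
$$|w(x)|P_Y(x)\le\|w\mu_{Y',x}\|_*\le2T^{3k}e^{F(Y')}.\tag{24}$$

Choose $f$ with $\|f\|\le1$, $f|_Y=0$ and $\max_{B(0,1)}|f|=P^*$. By (23), on the unit ball $f$ differs by at most $e^{-20T}$ from $QK_0$, where $Q$ is a polynomial of degree at most $J=\lceil T^4\rceil$. Markov's inequality gives $|\nabla Q|\le CJ^2\max_{B(0,1)}|Q|$ there. Hence $P_Y\ge|f|\ge P^*/4$ on a subset of $B(0,1)$ of volume at least $cJ^{-2d}$.

By Lemma 6, this subset contains a point where $|w|\ge T^{-Ck}$. Evaluating (24) at that point proves the lemma. □

**Proof of Lemma 4.** We localize Beurling's sampling argument [2]. Let $\|f\|\le1$ and $f|_Y=0$. Put $r=\log L$ and $g(y)=f(y)e^{-|y-x|^2/S}$.

By the product rule for reproducing kernels, $g$ has norm at most 1 in the Gaussian RKHS with parameter $L'=(1/L+1/S)^{-1}\ge S/2$. So
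$$g(y)=\int e^{\mathrm i\omega\cdot y}\varphi(\omega)\,d\gamma_{L'}(\omega),\qquad\|\varphi\|_{L^2(\gamma_{L'})}\le1.$$
Let $g_1$ be the contribution of $|\omega|\le1/(2r)$. Then $\|g-g_1\|_\infty\le\epsilon:=Ce^{-cS/r^2}$. By Bernstein's inequality, $\|\nabla g_1\|_\infty\le\|g_1\|_\infty/(2r)$.

The function $g$ vanishes on $Y$ and has modulus at most $e^{-S}$ outside $B(x,S)$. Thus every point of $\mathbb R^d$ is within $r$ of a point where $|g|\le e^{-S}$. It follows that
$$\|g_1\|_\infty\le\epsilon+e^{-S}+\tfrac12\|g_1\|_\infty.$$
Hence $|f(x)|=|g(x)|\le3\epsilon+2e^{-S}$, and $S/r^2=L/(\log L)^5$. □

**Proof of Lemma 5.** We use the conjugation of Combes and Thomas [5], estimated on the Fourier side. Let $\mathbf K=[K(x_j,x_k)]$. For $b\in\mathbb R^d$ with $|b|=(10LT)^{-1/2}$, put
$$\mathbf K^b_{jk}=e^{b\cdot x_j}\mathbf K_{jk}e^{-b\cdot x_k}.$$
Identify real vectors with measures on $X$. Completing the square gives
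$$\mu^{\top}\mathbf K^b\mu=e^{L|b|^2/4}\int|\hat\mu(\omega)|^2\cos(Lb\cdot\omega/2)\,d\gamma_L(\omega).$$
The cosine is at least $1/2$ when $|\omega|^2\le40T/L$. The remaining frequencies have $\gamma_L$-measure at most $e^{-9T}$. By tameness,
$$\mu^\top\mathbf K^b\mu\ge\tfrac12\|\mu\|_*^2-\tfrac32e^{-9T}\|\mu\|_1^2\ge\tfrac14e^{-8T}\|\mu\|_1^2.$$
So the inverse of $\mathbf K^b$ has spectral norm at most $4e^{8T}$. Choosing $b$ in the direction of $x_j-x_k$ gives
$$|(\mathbf K^{-1})_{jk}|\le4e^{8T}\exp\{-|x_j-x_k|/\sqrt{10LT}\}.$$

Now $\ell_i(x)=\sum_k(\mathbf K^{-1})_{ik}K(x_k,x)$. If $|x-x_i|\ge L^3$, then each $x_k$ is at distance at least $L^3/2$ from $x$ or from $x_i$. Therefore $|\ell_i(x)|\le4n\exp\{8T-L^{1.9}\}\le e^{-T}$. □
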